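\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bhp}{\hat{\bp}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\KL}{KL}

\title{Nearly Tight Bounds for Differentially Private\\ Anonymized Histograms of All Prefixes}
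\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The anonymized histogram of a dataset is its sorted list of counts. Suresh and Manurangsi determined the optimal $\ell_1$ error of one private release on $n$ users: it is $\Theta(\sqrt{n\log(1/\eps)/\eps})$ for small $\eps$ and $\Theta(\sqrt n/e^\eps)$ for $\eps\ge1$. We show that, up to logarithmic factors, the first bound can be attained on \emph{all $n$ prefixes of the dataset at once}. Our algorithm is online, allows deletions, and is $(\eps,\delta)$-DP for its entire output sequence. Its error is $\tO(\sqrt{n/\eps})$, whereas composing the earlier algorithms gives $\tO(n^{3/5}/\eps^{2/5})$.

Two lower bounds show that this is nearly optimal. For $\eps\le1$ the error must be $\Omega(\sqrt{n\log n/\eps})$, so some logarithmic loss is unavoidable. For $1\le\eps\le0.49\ln n$ it must be $\Omega(\sqrt n/\eps)$, so the exponential decay in $\eps$ does not extend to all prefixes.
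\end{abstract}

\section{Introduction}

Suppose that each of $n$ users holds a bucket from a universe $[B]=\{1,\dots,B\}$. The \emph{anonymized histogram} lists the bucket counts in non-increasing order and drops the labels. Password frequency lists~\cite{BDB16} and degree sequences~\cite{HRMS10} are the standard examples. Both describe data that changes, and a curator will usually want to keep the published list current. We ask how much accuracy this costs under differential privacy (DP)~\cite{DMNS06}.

We use the continual release model~\cite{DNPR10,CSS11}. A \emph{stream} is a sequence $x=(x_1,\dots,x_n)$ in which each $x_t$ is an insertion into a bucket, a deletion from a bucket, or the empty update $\bot$. Let $c_b(t)$ be the number of insertions minus the number of deletions for bucket $b$ up to time $t$. Let $\bp(t)$ be the sorted list of the positive $c_b(t)$'s. An \emph{online} algorithm outputs an anonymized histogram $\bhp(t)$ after reading $x_t$. Its \emph{error} is the maximum, over streams fixed in advance, of $\E[\max_t\|\bhp(t)-\bp(t)\|_1]$.

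\begin{definition}[Differential Privacy for Streams~\cite{DNPR10,CSS11}]
Two streams are neighbors if one is obtained from the other by replacing a single update with $\bot$. An algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(x)\in S]\le e^\eps\Pr[\cA(x')\in S]+\delta$ for all neighbors $x,x'$ and all sets $S$ of output sequences.
\end{definition}

The cost of a single release is well understood. Blocki, Datta and Bonneau~\cite{BDB16} obtained error $O(\sqrt n/\eps)$, and Ald\`a and Simon~\cite{AS18} proved a lower bound of $\Omega(\sqrt{n/\eps})$. Suresh~\cite{Sur19} lowered the upper bound to $O(\sqrt{n\log(1/\eps)/\eps})$ for small $\eps$. Manurangsi~\cite{Man21}, whose theorems are our starting point, proved that this is tight, even for $(\eps,\delta)$-DP, and that the answer for $\eps\ge1$ is $\Theta(\sqrt n/e^\eps)$. Ghazi, Kamath, Kumar and Manurangsi~\cite{GKKM22} later achieved error $\tO_\eps(\sqrt n)$ by post-processing a noisy histogram; see also~\cite{WP24,HIPS26}. A noisy histogram can be updated, but its privacy guarantee covers only one reading.

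For many releases, one can run Suresh's algorithm at $K$ evenly spaced times. Advanced composition gives error $\tO(K^{1/4}\sqrt{n/\eps}+n/K)$, which is $\tO(n^{3/5}/\eps^{2/5})$ for the best $K$. We know of no better earlier bound. In particular, a private counter for every bucket~\cite{DNPR10,CSS11} does not help directly, because there may be $\Omega(n)$ small buckets. Nor is it clear in advance that a polynomial loss can be avoided. Several statistics of sensitivity one, including the number of non-empty buckets under deletions, are polynomially harder to release continually than once~\cite{JRSS23,JKRSS23}.

\section{Our Contributions}

Our main result (Theorem~\ref{thm:alg}) removes the polynomial loss. For $\eps\le1$ we give an online $(\eps,\delta)$-DP algorithm with error
\[
O\left(\sqrt{n/\eps}\cdot\log^4n\cdot\log^{3/2}(n/\delta)\right).
\]
Thus all $n$ anonymized histograms together cost only a polylogarithmic factor more than the lower bound of~\cite{Man21} for the last one alone.

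We also strengthen both lower bounds of~\cite{Man21} for this task. In the high-privacy regime, $\log(1/\eps)$ becomes $\log n$ (Theorem~\ref{thm:high}). In the low-privacy regime, $\sqrt n/e^\eps$ becomes $\sqrt n/\eps$ (Theorem~\ref{thm:low}). Both bounds hold for insertion-only streams, and for algorithms that see the whole stream before answering. Taking $\delta=n^{-2}$, for example, the optimal error is
\[
\widetilde\Theta\left(\sqrt{n/\eps}\right)\qquad\text{for all }\quad \frac{\log n}{n}<\eps\le0.49\ln n.
\]
Our algorithm needs $\delta>0$, and we do not determine the exact power of the logarithm. For a single release, the upper bounds of~\cite{Sur19,Man21} remain the best possible. In that setting we answer a question of~\cite{Man21}: the bound $\Omega(\sqrt n/e^\eps)$ holds even if accuracy is required only on inputs of size exactly $n$ (Appendix~\ref{app:exact}).

\begin{table}[t]
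\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Regime & Bound & One release~\cite{Sur19,Man21} & All prefixes, previously & All prefixes, here\\
\hline
High & Upper & $O(\sqrt{n\log(1/\eps)/\eps})$ & $\tO(n^{3/5}/\eps^{2/5})$ & $\tO(\sqrt{n/\eps})$\\
privacy & Lower & $\Omega(\sqrt{n\log(1/\eps)/\eps})$ & $\Omega(\sqrt{n\log(1/\eps)/\eps})$ & $\Omega(\sqrt{n\log n/\eps})$\\
\hline
Low & Upper & $O(\sqrt n/e^\eps)$ & $\tO(n^{3/5})$ & $\tO(\sqrt n)$\\
privacy & Lower & $\Omega(\sqrt n/e^\eps)$ & $\Omega(\sqrt n/e^\eps)$ & $\Omega(\sqrt n/\eps)$\\
\hline
\end{tabular}
\caption{Bounds on the $\ell_1$ error under $(\eps,\delta)$-DP. The fourth column is what follows from the third, using composition for the upper bounds. Parameter ranges are given in the theorems.}
\end{table}

\subsection{Proof Overview}

\paragraph{Algorithm.}
The difficulty is that one early update shifts a bucket's count forever. Its effect on the output then depends on all later updates to that bucket, so it cannot be confined to a few nodes of a binary tree, as it can for sums.

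We use a chain of $O(\log n)$ learners. Each keeps, for every bucket, a weight on every possible value of its count. An update shifts the weights of its bucket. A learner is also \emph{reset} from time to time. Given the public transcript, its state then depends only on updates made since the last reset. Level $0$ knows the true counts. Level $i$ is trained, in the style of private multiplicative weights~\cite{HR10}, to imitate the predictions of level $i-1$, and each learner is reset twice as often as the one above it. The last level is reset at every time step, so its prediction is public. An update influences the comparison of levels $i-1$ and $i$ only until both have been reset. This is what keeps the privacy cost small.

The danger is that each learner imitates an imperfect teacher, so that the error might double at every level. To prevent this, whenever level $j$ disagrees with level $j-1$, every level $i\le j$ takes a step of size $2^{i-j}$. A step at level $i$ changes its relative entropy to the truth by a multiple of $e_{i-1}^2-e_i^2$, plus a progress term and a noise term, where $e_i$ is the error of level $i$. Inequalities of this form are known from adaptive filtering~\cite{HSK96,KWH06}. Our step sizes make these terms telescope along the chain.

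Obtaining $\sqrt{1/\eps}$ takes one more step. We decompose the anonymized histogram into features that are smooth at scales $g=1,2,4,\dots$. At scale $g$ we force adjacent weights to be within a factor $e^{1/g}$, so a shift changes them by only $O(1/g)$. We show that later training never amplifies this change.

\paragraph{Lower Bound for the High-Privacy Regime.}
As in~\cite{Man21}, we encode bits at many scales and let every scale contribute equally. With many releases, we can place $k$ buckets at nearly the same height and use later insertions to ask $O(k)$ subset-sum queries about their bits. Reconstruction~\cite{DN03,DMT07} forces error $\Omega(\sqrt k)$ on these queries, which makes $\Omega(\log n)$ scales available. Embedding such queries in a stream is an established technique; see~\cite{JKRSS23} and, for insertion-only streams,~\cite{AHSS25}.

\paragraph{Lower Bound for the Low-Privacy Regime.}
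We let each count follow a random path whose law barely changes when one insertion is added. The path is modeled on the noise of the binary tree mechanism~\cite{DNPR10,CSS11}. An algorithm that reports such a count exactly at most times reveals when the extra insertion happened. Privacy forbids this once there are many more than $e^\eps$ candidate times.

\section{Notations and Preliminaries}

We write $\log$ for the binary logarithm and assume $n\ge2$. The notation $\tO$ hides powers of $\log(n/\delta)$. An unmarked norm $\|\cdot\|$ is Euclidean. For a function $F$ on the integers, let $\nabla^2F(u)=F(u+1)-2F(u)+F(u-1)$.

\subsection{Integer Partitions}

An anonymized histogram is an integer partition, that is, a non-increasing sequence of non-negative integers with finite sum. Let $\cI_n$ and $\cI_{\le n}$ be the sets of partitions with sum exactly $n$ and at most $n$. Put $\phi_{\ge r}(\bp)=|\{i:p_i\ge r\}|$. Counting the symmetric difference of two Young diagrams by rows and by columns gives the following identity~\cite{Sur19}:
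\begin{equation}\label{eq:conj}
\|\bp-\bq\|_1=\sum_{r\ge1}|\phi_{\ge r}(\bp)-\phi_{\ge r}(\bq)|.
\end{equation}

\subsection{Differential Privacy}

We use post-processing, basic composition and two more standard facts.

\begin{fact}[Group Privacy]\label{fact:group}
On inputs joined by a path of $k$ neighbors, an $(\eps,\delta)$-DP algorithm satisfies the DP inequality with parameters $k\eps$ and $\delta(e^{k\eps}-1)/(e^\eps-1)$.
\end{fact}

\begin{fact}[Privacy Loss]\label{fact:loss}
For neighbors $x,x'$, let $\cL$ be the log-likelihood ratio of $\cA(x)$ against $\cA(x')$, evaluated at a sample of $\cA(x)$. If $\Pr[\cL>\eps]\le\delta$ for every ordered pair of neighbors, then $\cA$ is $(\eps,\delta)$-DP.
\end{fact}

\subsection{Smooth Weight Vectors}\label{sec:states}

Fix $g\ge1$ and let $\Z_M$ be the integers modulo $M=6n$. Let $\cC$ be the convex cone of non-negative vectors $w\in\R^{\Z_M}$ with $w(u\pm1)\le e^{1/g}w(u)$ for all $u$. A \emph{state} is a vector $w\in\cC$ with $\|w\|_1\le1$. For $v\ge0$ and positive $w,w'$, define
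\begin{align*}
\KL(v,w)&=\sum_u\Big(v(u)\ln\frac{v(u)}{w(u)}-v(u)+w(u)\Big)\ge0,\\
\rho(w,w')&=\min\{a+b: a,b\ge0,\ e^{-a}w'\le w\le e^bw'\}.
\end{align*}
For a positive vector $y$, let $\Pi_0(y)$ be the minimizer of $\KL(\cdot,y)$ over $\cC$, and let
\[
\Pi(y)=\Pi_0(y)/\max\{1,\|\Pi_0(y)\|_1\}.
\]
Part (a) below is the usual property of Bregman projections (see, e.g.,~\cite{HW01}). Part (b) uses the lattice argument of Topkis~\cite{Top78}.

\begin{lemma}\label{lem:proj}
Let $y,y'$ be positive vectors.
\begin{itemize}
\item[(a)] $\Pi(y)$ is a positive state, and $\KL(v,\Pi(y))\le\KL(v,y)$ for every state $v$.
\item[(b)] $\rho(\Pi(y),\Pi(y'))\le\rho(y,y')$.
\item[(c)] Positive states satisfy $\|w-w'\|_1\le\rho(w,w')$ and $\rho(w,w(\cdot\pm1))\le2/g$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The minimizer $w=\Pi_0(y)$ exists and is unique, because $\KL(\cdot,y)$ is coercive and strictly convex. A small constant vector has a lower value than $0$, and non-zero members of $\cC$ are positive. So $w$ is positive. First-order optimality gives $\langle v-w,\ln(w/y)\rangle\ge0$, and hence $\KL(v,y)-\KL(v,w)\ge\KL(w,y)\ge0$. If $Z=\|w\|_1>1$, dividing $w$ by $Z$ changes $\KL(v,w)$ by $\|v\|_1\ln Z+1-Z\le0$.

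(b) Let $w=\Pi_0(y)$ and $w'=\Pi_0(y')$, and suppose first that $y\le y'$. The coordinatewise minimum $w\wedge w'$ and maximum $w\vee w'$ lie in $\cC$, and
\[
\KL(w\wedge w',y)+\KL(w\vee w',y')-\KL(w,y)-\KL(w',y')=\sum_u(w(u)-w'(u))_+\ln\frac{y(u)}{y'(u)}\le0.
\]
Uniqueness forces $w\wedge w'=w$, so $\Pi_0$ is monotone. It also commutes with multiplication by positive scalars. For general $y,y'$, therefore, $e^{-a}y'\le y\le e^by'$ with $a,b\ge0$ implies $e^{-a}w'\le w\le e^bw'$. The two normalizing factors then have ratio $e^s$ for some $s\in[-a,b]$. Normalizing replaces $(a,b)$ with the non-negative pair $(a+s,b-s)$, which has the same sum.

(c) If $e^{-a}w'\le w\le e^bw'$, then $w-w'\le bw$ and $w'-w\le aw'$. This gives the first claim. The second is the definition of $\cC$.
\end{proof}

\section{Algorithm for All Prefixes}

\begin{theorem}\label{thm:alg}
For all $n\ge2$, $\eps\in(0,1]$ and $\delta\in(0,1)$, and for any universe, there is an online $(\eps,\delta)$-DP algorithm for anonymized histograms with error $O\big(\sqrt{n/\eps}\cdot\log^4n\cdot\log^{3/2}(n/\delta)\big)$.
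\end{theorem}

The main ingredient tracks the sum of a smooth vector-valued function of the counts. Its error does not depend on the dimension.

\begin{lemma}\label{lem:track}
Let $g,m\in[1,n]$, $\eps\in(0,1]$ and $\delta\in(0,1)$. Let $F:\Z\to\R^d$ vanish outside $[n/m,4n]$ and satisfy $\|F(u)\|+g^2\|\nabla^2F(u)\|\le1$ for all $u$. Put $Y(t)=\sum_{b\in[B]}F(c_b(t))$. There is an online $(\eps,\delta)$-DP algorithm whose outputs satisfy, with probability at least $1-n^{-10}$,
\[
\max_t\|\hat Y(t)-Y(t)\|=O\left(\sqrt{\frac m{g\eps}}\cdot\log n\cdot\log^{3/2}\frac{nB}\delta\right).
\]
\end{lemma}

We first deduce the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Map the universe into $[n^3]$ by a uniformly random function. Every such function maps neighboring streams to neighboring streams. With probability at least $1-1/n$, no two buckets of the stream collide. Our outputs will lie in $\cI_{\le n}$, so events of probability $O(1/n)$ add only $O(1)$ to the error. We may therefore assume $B=n^3$.

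\paragraph{Decomposition.}
For $g$ a power of two, consider the discrete quadratic B-spline
\[
N_g(u)=g^{-2}\cdot\big|\{(a_1,a_2,a_3)\in\{0,\dots,g-1\}^3:a_1+a_2+a_3=u\}\big|.
\]
It is supported on $[0,3g-3]$, and its generating function is $g^{-2}(1-X^g)^3/(1-X)^3$. From this,
\begin{equation}\label{eq:spline}
\sum_kN_g(u-gk)=1,\qquad\sum_k|\nabla^2N_g(u-gk)|\le\frac4{g^2},\qquad N_{2g}(u)=\frac14\sum_{i=0}^3\binom3iN_g(u-gi).
\end{equation}
Let $f:\Z\to\R$ vanish on the non-positive integers, and put $f_g(u)=\sum_kf(gk)N_g(u-gk)$. Then $f_1=f$, and $f_g(u)=0$ for $u<g$. By the last identity in~\eqref{eq:spline}, $f_g(u)-f_{2g}(u)=\sum_{k\ge1}a_{g,k}(f)N_g(u-gk)$, where
\[
a_{g,k}(f)=f(gk)-\frac14\sum_{\substack{0\le i\le3\\ i\equiv k\ (\mathrm{mod}\ 2)}}\binom3if(gk-gi).
\]
These coefficients are linear in $f$. The subtracted term is a weighted average, so $|a_{g,k}(f)|\le3g$ when $f$ is $1$-Lipschitz. Summing over $g$ gives
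\begin{equation}\label{eq:expand}
f(u)=\sum_{g\le n}\ \sum_{1\le k\le n/g}a_{g,k}(f)N_g(u-gk)\qquad\text{for all }u\le n.
\end{equation}

\paragraph{The Algorithm.}
Let $Y_{g,k}(t)=\sum_bN_g(c_b(t)-gk)$. There are $J=O(\log^2n)$ pairs $(g,R)$ of powers of two with $gR\le n$. For each pair, run Lemma~\ref{lem:track} with privacy parameters $(\eps/J,\delta/J)$ and with
\[
F(u)=\tfrac15\big(N_g(u-gk)\big)_{R\le k<2R},\qquad m=\frac n{gR}.
\]
This $F$ vanishes outside $[gR,4n]$, and~\eqref{eq:spline} gives the smoothness condition. Multiplying the outputs by $5$ yields estimates $\hat Y_{g,k}(t)$. For $r\in[n]$, let $\ind_{\ge r}$ be the indicator of $[r,\infty)$, and put
\[
\hat\phi_r(t)=\sum_{g\le n}\ \sum_{1\le k\le n/g}a_{g,k}(\ind_{\ge r})\,\hat Y_{g,k}(t).
\]
Output a partition $\bhp(t)\in\cI_{\le n}$ that minimizes $\sum_{r\le n}|\phi_{\ge r}(\bhp(t))-\hat\phi_r(t)|$. This is $(\eps,\delta)$-DP by basic composition.

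\paragraph{Error.}
Fix $t$ and drop it from the notation. Let $s_r$ be the sign of $\hat\phi_r-\phi_{\ge r}(\bp)$. The function $f=\sum_rs_r\ind_{\ge r}$ is $1$-Lipschitz. By~\eqref{eq:conj}, the choice of $\bhp$, and~\eqref{eq:expand},
\[
\|\bhp-\bp\|_1\le2\sum_r|\hat\phi_r-\phi_{\ge r}(\bp)|=2\sum_{g,k}a_{g,k}(f)(\hat Y_{g,k}-Y_{g,k})\le6\sum_{g,k}g\,|\hat Y_{g,k}-Y_{g,k}|.
\]
With probability $1-O(1/n)$ all $J$ runs succeed. By Cauchy--Schwarz, the pair $(g,R)$ then contributes, at every time, at most
\[
g\sqrt R\cdot O\left(\sqrt{\frac{nJ}{g^2R\eps}}\log n\log^{3/2}\frac n\delta\right)=O\left(\sqrt{\frac{nJ}\eps}\log n\log^{3/2}\frac n\delta\right).
\]
Summing over the $J$ pairs proves the theorem.
\end{proof}

\subsection{The Chain of Learners}

We now describe the algorithm behind Lemma~\ref{lem:track}. Its parameters are
\[
H=\lceil\log n\rceil,\qquad\Lambda=\lceil20\ln(nB/\delta)\rceil,\qquad\sigma=25\sqrt{\frac{m\Lambda}{g\eps}},\qquad W=\frac{200m^2}{\sigma^2}.
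\]
Note that $H+1\le\Lambda$. Call a bucket \emph{heavy} if its count reaches $n/m$ at some time. There are at most $m$ heavy buckets, and no other bucket contributes to $Y$. Hence $\|Y(t)\|\le m$. If $\sigma>m$, it suffices to always output $0$. So assume $\sigma\le m$, which gives $W\ge200$.

Regard $F$ as a function on $\Z_M$, using the representatives $-n,\dots,5n-1$. This preserves its second differences. Let $\alpha=e^{-1/g}$, and let $\kappa$ be the distribution $\frac{1-\alpha}{1+\alpha}\alpha^{|u|}$ reduced modulo $M$. Then $\kappa$ is a positive state, and direct calculation shows that $\kappa-\frac\alpha{(1-\alpha)^2}\nabla^2\kappa$ is the unit mass at $0$. This is the debiasing identity used in~\cite{GKKM22,HIPS26}. Put $\psi=F-\frac\alpha{(1-\alpha)^2}\nabla^2F$. Since $\frac\alpha{(1-\alpha)^2}=(2\sinh\frac1{2g})^{-2}\le g^2$, we have
\begin{equation}\label{eq:psi}
\|\psi(u)\|\le1\qquad\text{and}\qquad\sum_u\kappa(u-c)\psi(u)=F(c).
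\end{equation}

Each level $i\in\{0,\dots,H\}$ keeps a state $w_{i,b}$ for every bucket $b$. To \emph{reset} level $i\ge1$ is to set all of its weights to $1/(BM)$. From the current states we define
\[
X_i=\sum_{b,u}w_{i,b}(u)\psi(u),\qquad P_i=\text{the projection of $X_i$ onto }\{X:\|X\|\le m\},\qquad D_i=P_{i-1}-P_i.
\]
In Algorithm~\ref{alg:chain}, level $0$ always has $w_{0,b}=\kappa(\cdot-c_b(t))$, so $P_0=Y(t)$ by~\eqref{eq:psi}. We call an execution of Lines~\ref{l:start}--\ref{l:clock} a \emph{round of type $j$}, and we call $\tau$ the \emph{clock}. A round uses the values $D_i$ from just before it begins.

\begin{algorithm}[ht]
\caption{LearnerChain$_{\eps,\delta,F}(x)$}\label{alg:chain}
\begin{algorithmic}[1]
\STATE $\tau\leftarrow0$; $w_{0,b}\leftarrow\kappa$ for all $b$; reset levels $1,\dots,H$.
\FOR{$t=1,\dots,n$}
\STATE If $x_t$ adds $s\in\{\pm1\}$ to bucket $b$, set $w_{i,b}\leftarrow w_{i,b}(\cdot-s)$ for $i=0,\dots,H$.
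\STATE Reset level $H$.\label{l:leaf}
\LOOP
\STATE For $j=1,\dots,H$, toss a coin whose log-odds of heads are $\|D_j\|/\sigma-2\Lambda$. Stop at the first $j$ that gives heads.\label{l:coins}
\STATE If there was no heads, output $\hat Y(t)=P_H$ and go on to the next $t$.
\FOR{$i=1,\dots,j$ simultaneously}
\STATE $\theta\leftarrow2^{i-j}$; draw $z_i\sim\mathcal N(\theta D_i,\theta\sigma^2I_d)$.\label{l:start}
\STATE $h(u)\leftarrow\langle z_i,\psi(u)\rangle/(10m)$ for all $u$.
\STATE $w_{i,b}\leftarrow\Pi\big(w_{i,b}\cdot e^{h-h^2}\big)$ for all $b$.\hfill\COMMENT{Pointwise product.}\label{l:update}
\ENDFOR
\STATE $\tau\leftarrow\tau+2^{-j}$.\label{l:clock}
\STATE Reset every level $i\ge1$ for which $\lfloor2^i\tau/W\rfloor$ has just changed.
\STATE If $\tau\ge\Lambda W$, abort and output $0$ from now on.
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\Lambda W=0.32\,mg\eps\le0.32\,n^2$, there are at most $2^H\Lambda W+1\le n^3$ rounds and at most $2n^4$ coin tosses. In particular, the algorithm of Theorem~\ref{thm:alg} needs only polynomially many operations on reals and evaluations of $\Pi_0$, each of which is a convex program in $6n$ variables. (The final choice of $\bhp(t)$ is a dynamic program.)

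The next lemma measures the progress made in a round. Let $v_b=w_{0,b}$ if $b$ is heavy and $v_b=0$ otherwise. Put
\[
\Phi_i=\sum_b\KL(v_b,w_{i,b}),\qquad\Phi=\sum_{i=1}^H2^{-i}\Phi_i.
\]

\begin{lemma}\label{lem:drift}
Condition on the history before a round of type $j$ with $\|D_j\|\ge\Lambda\sigma$. The round decreases $\Phi$ in expectation by at least $2^{-j}\Lambda^2\sigma^2/(40m)$.
\end{lemma}

\begin{proof}
We start with a scalar inequality. Let $h\sim\mathcal N(\mu,s^2)$ with $|\mu|\le1/5$, and put $\nu=\mu-1/2$. Since $h-h^2=\frac14-(h-\frac12)^2$, a Gaussian integral gives
\begin{equation}\label{eq:gauss}
\E\big[e^{h-h^2}\big]=e^{\mu-\mu^2}\exp\left(\frac{2s^2\nu^2}{1+2s^2}-\frac12\ln(1+2s^2)\right)\le e^{\mu-\mu^2}\le1+\mu.
\end{equation}
The first inequality uses $2\nu^2\le1$ and $\ln(1+y)\ge y/(1+y)$.

Now fix a level $i\le j$. Each $h(u)$ is Gaussian, with mean $\mu(u)=\theta\langle D_i,\psi(u)\rangle/(10m)$ and variance at most $\theta\sigma^2/(10m)^2$. As $\|D_i\|\le2m$, we have $|\mu(u)|\le1/5$. The vectors $v_b$ are states of total mass at most $m$, and $\sum_{b,u}v_b(u)\psi(u)=Y$. By Lemma~\ref{lem:proj}(a) and~\eqref{eq:gauss}, the expected change in $\Phi_i$ is at most
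\[
\sum_{b,u}\E\Big[v_b(u)\big(h(u)^2-h(u)\big)+w_{i,b}(u)\big(e^{h(u)-h(u)^2}-1\big)\Big]\le\frac{\theta\langle D_i,X_i-Y\rangle}{10m}+\frac{\theta(\|D_i\|^2+\sigma^2)}{100m}.
\]
Put $e_i=\|P_i-Y\|$. Since $P_i$ is the projection of $X_i$ onto a convex set containing $P_{i-1}$, we have $\langle D_i,X_i-P_i\rangle\le0$. Therefore
\[
\langle D_i,X_i-Y\rangle\le\langle D_i,P_i-Y\rangle=\tfrac12\big(e_{i-1}^2-e_i^2-\|D_i\|^2\big).
\]
Because $2^{-i}\theta=2^{-j}$, the expected change in $2^{-i}\Phi_i$ is at most
\[
\frac{2^{-j}}{20m}\Big(e_{i-1}^2-e_i^2-\frac45\|D_i\|^2+\frac15\sigma^2\Big).
\]
Sum over $i\le j$. The terms $e_{i-1}^2-e_i^2$ telescope to $-e_j^2\le0$, since $e_0=0$. The remaining terms in the parentheses total at most $-\frac45\Lambda^2\sigma^2+\frac15H\sigma^2\le-\frac12\Lambda^2\sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We analyze Algorithm~\ref{alg:chain}.

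\paragraph{Privacy Analysis.}
The \emph{transcript} is the sequence of all coin outcomes and all vectors $z_i$. It determines the current time, the clock and the resets. By Line~\ref{l:leaf} it also determines the states of level $H$, and hence the outputs. So it suffices to show that the transcript is private.

Let $x,x'$ be neighbors that differ at time $t_0$, in an update to bucket $b$. Fix a prefix of the transcript and compare the states it produces under $x$ and $x'$. They can differ only for bucket $b$. Just after the shift at time $t_0$, the two states of $b$ at any level are within $\rho$-distance $2/g$, by Lemma~\ref{lem:proj}(c). Every later operation is the same in both runs. Shifts and pointwise multiplications preserve $\rho$, the map $\Pi$ does not increase it by Lemma~\ref{lem:proj}(b), and a reset makes it zero. By Lemma~\ref{lem:proj}(c) and~\eqref{eq:psi}, each $X_i$, and hence each $P_i$, differs by at most $2/g$ between the runs. Writing $D_i'$ for the value under $x'$, we get
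\[
\|D_i-D_i'\|\le\gamma\sigma,\qquad\text{where }\gamma=\frac4{g\sigma}.
\]

Let $\tau_0$ be the clock when $x_{t_0}$ arrives. From time $t_0$ on, call level $1$ \emph{exposed}, and call level $i\ge2$ exposed for as long as $\lfloor2^{i-1}\tau/W\rfloor=\lfloor2^{i-1}\tau_0/W\rfloor$. When this equality first fails, levels $i-1$ and $i$ are both reset. Hence $D_i=D_i'$ whenever level $i$ is not exposed.

A round that draws $z_i$ with parameter $\theta$ advances the clock by $2^{-i}\theta\le2^{-i}$. For $i\ge2$, the rounds in which level $i$ is exposed all start in a clock interval of length $2^{1-i}W$. So the parameters $\theta$ of its exposed draws sum to at most $2W+1$. For $i=1$ they sum to at most $2\Lambda W+1$. On every transcript, therefore,
\begin{equation}\label{eq:budget}
\sum_{\text{exposed draws}}\theta\le5\Lambda W.
\end{equation}
Each heads at an exposed level is followed by an exposed draw with $\theta=1$. So there are also at most $5\Lambda W$ such heads.

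Let $\lambda=2\Lambda/\eps$. Our parameters satisfy
\begin{equation}\label{eq:param}
30\lambda^2\gamma^2W=\frac{384000\,\Lambda^2m^2}{\eps^2g^2\sigma^4}=\frac{384000}{25^4}\le1,
\end{equation}
and in particular $\lambda\gamma\le1/5$. Charge $\theta\lambda^2\gamma^2$ for each exposed draw, $c=5\lambda^2\gamma^2$ for each exposed heads, and nothing otherwise. (Charging only for heads is the idea behind the sparse vector technique; see~\cite{HR10,CL23}.) We claim that each entry of the transcript, with conditional log-likelihood ratio $\ell$, satisfies
\begin{equation}\label{eq:step}
\E_x[\exp(\lambda\ell-\text{charge})\mid\text{earlier entries}]\le1.
\end{equation}
If the level is not exposed, then $\ell=0$. For an exposed draw, the Gaussian moment generating function gives $\E e^{\lambda\ell}\le\exp(\lambda(\lambda+1)\theta\gamma^2/2)\le\exp(\theta\lambda^2\gamma^2)$. For an exposed coin, let $q$ be the probability of heads under $x$. Let $a$ be the log-odds under $x$ minus the log-odds under $x'$, so $|a|\le\gamma$. The left side of~\eqref{eq:step} is
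\[
(1-q+qe^{-a})^\lambda\,(1-q+qe^{\lambda a-c})\le\exp\Big(q\big[\lambda(e^{-a}-1)+e^{\lambda a-c}-1\big]\Big).
\]
We have $c\le\lambda\gamma$, and $e^y\le1+y+y^2$ for $|y|\le1$. So the bracket is at most $\lambda a^2-c+(\lambda a-c)^2\le\lambda^2\gamma^2-c+4\lambda^2\gamma^2=0$. This proves~\eqref{eq:step}.

By~\eqref{eq:budget} and~\eqref{eq:param}, the total charge is always at most $30\lambda^2\gamma^2\Lambda W\le\Lambda$. Iterating~\eqref{eq:step} shows that the privacy loss $\cL$ of the whole transcript satisfies $\E e^{\lambda\cL}\le e^\Lambda$. Hence $\Pr[\cL>\eps]\le e^{-\Lambda}\le\delta$, and Fact~\ref{fact:loss} applies.

\paragraph{Utility Analysis.}
Say that a coin in Line~\ref{l:coins} \emph{errs} if it gives heads while $\|D_j\|<\Lambda\sigma$, or tails while $\|D_j\|>3\Lambda\sigma$. Each coin errs with conditional probability at most $e^{-\Lambda}$. If no coin errs and the algorithm does not abort, then every output satisfies
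\[
\|\hat Y(t)-Y(t)\|=\|P_H-P_0\|\le\sum_j\|D_j\|\le3H\Lambda\sigma,
\]
which is the claimed bound.

It remains to bound the probability of aborting. For this purpose, stop the process as soon as a coin errs. Divide the run into \emph{epochs} according to the value of $\lfloor\tau/W\rfloor$. Each epoch begins with a reset of levels $1,\dots,H$. Just after a reset of level $i$, we have $\Phi_i\le m\ln(BM)+1\le m\Lambda$. Within an epoch, counting the opening reset, the clock resets level $i$ at most $2^i$ times. Line~\ref{l:leaf} resets level $H$ at most $n\le2^H$ more times. Since $\Phi_i\ge0$, the initial value of $\Phi$ and all increases caused by resets in the epoch total at most $(H+1)m\Lambda\le m\Lambda^2$. Shifts do not change $\Phi$, because they move $v_b$ and $w_{i,b}$ together.

Condition on the history before an epoch. As $\Phi\ge0$ and the number of rounds is bounded, Lemma~\ref{lem:drift} shows that the expected advance of the clock during the epoch is at most
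\[
m\Lambda^2\cdot\frac{40m}{\Lambda^2\sigma^2}=\frac W5.
\]
Completing the epoch requires an advance of at least $W-1/2$. By Markov's inequality, this has conditional probability at most $1/4$. Aborting requires $\Lambda$ completed epochs. The total failure probability is therefore at most $2n^4e^{-\Lambda}+4^{-\Lambda}\le n^{-10}$.
\end{proof}

\section{Lower Bound in the High-Privacy Regime}

An algorithm for streams yields an algorithm for one release: place the users in distinct random positions and keep the last output. The lower bound of~\cite{Man21} therefore applies to streams. For $(\log n)/n<\eps<n^{-1/2}$ it already gives $\Omega(\sqrt{n\log n/\eps})$. We show that this bound persists up to $\eps=1$.

\begin{theorem}\label{thm:high}
Let $n$ be sufficiently large, $n^{-1/2}\le\eps\le1$ and $\delta\le0.1\eps$. For every $(\eps,\delta)$-DP algorithm, online or not, there are an insertion-only stream and a time $t$ with $\E\|\bhp(t)-\bp(t)\|_1=\Omega(\sqrt{n\log n/\eps})$.
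\end{theorem}

We use the following standard family of queries, in the spirit of~\cite{DN03,DMT07}. Appendix~\ref{app:queries} contains a proof.

\begin{lemma}\label{lem:queries}
For $Q\ge100k$ there are $a^1,\dots,a^Q\in\{0,1\}^k$ such that $\frac1Q\sum_q|\langle a^q,y\rangle|\ge\frac1{100}\sqrt{\|y\|_1}$ for all $y\in\{-1,0,1\}^k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $T=\lfloor1/\eps\rfloor$ and $L=\lfloor(\log n)/20\rfloor$. Let $A$ be the largest multiple of $2^L$ with $209LTA^2\le n$. Since $T\le\sqrt n$, for large $n$ we have $A\ge8^L$ and $A=\Theta(\sqrt{n/(LT)})$. Put $Q=100\cdot4^L$.

For each $\ell\in[L]$, create $A/2^\ell$ \emph{bands} of $4^\ell$ buckets each. Number the bands $\beta=1,2,\dots$ in order of non-increasing size, so that a band of size $4^\ell$ has $\beta\le2A/2^\ell$. Give each band the queries of Lemma~\ref{lem:queries}, and give each bucket $b$ an independent uniform bit $z_b$.

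The stream begins with $T$ positions for each bucket $b$. They hold insertions into $b$ if $z_b=1$, and $\bot$ otherwise. The rest of the stream does not depend on $z$. It consists of $Q$ phases, and at the end of phase $q$, bucket $b$ of band $\beta$ has count
\[
T(3\beta+2q+2a^q_b+z_b).
\]
These counts are non-decreasing in $q$, so insertions suffice. As $Q\le100A/2^L$, the number of positions used is at most
\[
\sum_{\ell\in[L]}\frac A{2^\ell}\cdot4^\ell\cdot T\Big(\frac{6A}{2^\ell}+2Q+3\Big)\le209LTA^2\le n.
\]

Let $z^\beta$ be the bits of band $\beta$, and let $n_\beta$ be the number of buckets in higher-numbered bands. At the end of phase $q$, each of the $T$ integers $r$ with $3\beta+2q+2<r/T\le3\beta+2q+3$ satisfies
\[
\phi_{\ge r}(\bp)=n_\beta+\langle a^q,z^\beta\rangle.
\]
For a candidate bit vector $y$, let $E_\beta(y)$ be the average over $q$ of $\sum_r|\phi_{\ge r}(\bhp)-n_\beta-\langle a^q,y\rangle|$. Here $r$ ranges over these $T$ values and $\bhp$ is the output at the end of phase $q$. Let $\hat z^\beta$ minimize $E_\beta$. If the band has size $4^\ell$, the triangle inequality and Lemma~\ref{lem:queries} give
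\[
2E_\beta(z^\beta)\ge\frac T{100}\sqrt{\|\hat z^\beta-z^\beta\|_1}\ge\frac T{100\cdot2^\ell}\|\hat z^\beta-z^\beta\|_1.
\]

Flipping one bit changes $T$ positions of the stream. By Fact~\ref{fact:group}, the map $z\mapsto\hat z$ is $(1,0.2)$-DP with respect to bit flips. Thus $\Pr[\hat z_b=1\mid z_b=0]\ge e^{-1}(\Pr[\hat z_b=1\mid z_b=1]-0.2)$, which implies $\Pr[\hat z_b\ne z_b]\ge0.4/e\ge1/7$. Hence $\E[E_\beta(z^\beta)]\ge T2^\ell/1400$.

In each phase, different bands use different values of $r$. By~\eqref{eq:conj}, the expected $\ell_1$ error, averaged over $z$ and over the phases, is at least
\[
\sum_{\ell\in[L]}\frac A{2^\ell}\cdot\frac{T2^\ell}{1400}=\frac{LAT}{1400}=\Omega(\sqrt{nTL}).\qedhere
\]
\end{proof}

\section{Lower Bound in the Low-Privacy Regime}

For $\eps\ge1$, running Theorem~\ref{thm:alg} with privacy parameter $1$ gives error $\tO(\sqrt n)$. This is nearly optimal almost up to the point $e^\eps=\sqrt n$, where a single release already has constant error.

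\begin{theorem}\label{thm:low}
There is a constant $c>0$ such that the following holds whenever $\eps\ge1$, $\eps e^\eps\le c\sqrt n$ and $\delta\le1/8$. For every $(\eps,\delta)$-DP algorithm, online or not, there are an insertion-only stream and a time $t$ with $\E\|\bhp(t)-\bp(t)\|_1=\Omega(\sqrt n/\eps)$.
\end{theorem}

\begin{proof}
Let $Q=2^h$ be the least power of two with $Q\ge8e^\eps$. Put $G=4(h+1)^2$ and $A=\lfloor\sqrt{n/(3G)}\rfloor$. For small enough $c$, we have $Q\le A$ and $A=\Theta(\sqrt n/\eps)$.

\paragraph{The Streams.}
There are $A$ buckets and $Q$ phases, numbered $0,\dots,Q-1$. Given paths $y_b:\{0,\dots,Q-1\}\to\{0,\dots,G\}$, let bucket $b$ have count $G(A-b+q)+y_b(q)$ at the end of phase $q$. This is non-increasing in $b$, so it is also the $b$-th entry of the anonymized histogram. To realize these counts, reserve $GA$ positions for each bucket in phase $0$ and $2G$ in each later phase. Fill each reserved block from the left with the required insertions, and put $\bot$ elsewhere. This uses at most $3GA^2\le n$ positions. Write $y^s(q)=y(q)+\ind[q\ge s]$. Replacing one path $y$ by $y^s$, when both take values in $\{0,\dots,G\}$, gives a neighboring stream.

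Draw the paths independently as follows. Assign to each dyadic interval of phases an independent uniform value in $\{0,\dots,4(h+1)-1\}$. Let $y(q)$ be the sum of the values of the $h+1$ intervals that contain $q$. Then $y\le G-1$. Every suffix of the phases is a disjoint union of at most $h+1$ dyadic intervals, and adding $1$ to their values turns $y$ into $y^s$. So for each $s$, the laws of $y$ and $y^s$ are within total variation distance $1/4$.

\paragraph{The Error on One Bucket.}
Fix a bucket $b$. Let $\cM(y)$ be the estimate of its path read off from the $b$-th entries of the outputs, when $y_b=y$ and the other paths are random. For an estimate $\hat y$, call a phase $s$ \emph{clean for $y$} if $\hat y$ and $y$ disagree on less than a quarter of every interval of phases that contains $s$. Let $\pi(y,s)$ be the probability that $s$ is clean for $y$ when $\hat y=\cM(y)$.

For fixed $y$ and $\hat y$, at most one $s$ is clean for $y^s$. Indeed, if $s<s'$, then $y^s$ and $y^{s'}$ disagree on at least half of $[s,s']$. Comparing each $\cM(y^s)$ with $\cM(y)$, privacy gives
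\[
\frac1Q\sum_s\pi(y^s,s)\le\frac{e^\eps}Q+\delta\le\frac14.
\]
By the total variation bound, $\frac1Q\sum_s\E[\pi(y,s)]\le1/2$. In expectation, then, at least $Q/2$ phases are not clean for the true path.

The phases that are not clean are covered by intervals on each of which at least a quarter of the estimates are wrong. A minimal subcover contains no phase more than twice. So the number of such phases is at most $8$ times the number of wrong estimates. Hence the expected number of wrong estimates is at least $Q/16$, and each contributes at least $1$ to the error of its phase. Summing over $b$, the expected error averaged over the phases is at least $A/16$.
\end{proof}

\section{Discussion and Open Questions}

Up to logarithmic factors, the rate $\sqrt{n/\eps}$ for one anonymized histogram is also the rate for all prefixes of a stream. We close with one extension and three questions.

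\begin{itemize}
\item \textbf{Unknown Length.} The algorithm need not know $n$. For $k=1,2,\dots$, run Theorem~\ref{thm:alg} on the first $2^k$ updates with parameters $(\eps/(2k^2),\delta/(2k^2))$, and answer each time with the first run that covers it. By basic composition this is $(\eps,\delta)$-DP on an infinite stream. Its expected error at time $t\ge2$ is $O(\sqrt{t/\eps}\cdot\log^5t\cdot\log^{3/2}(t/\delta))$.
\item \textbf{Pure DP.} For one release, allowing $\delta>0$ does not help~\cite{Man21}. Our privacy analysis relies on cancellation between the losses of many steps. Is error $\tO(\sqrt{n/\eps})$ possible for all prefixes with $\delta=0$?
\item \textbf{Logarithmic Factors.} Theorem~\ref{thm:high} shows that a factor of $\sqrt{\log n}$ is necessary. We have not tried to optimize the exponents in Theorem~\ref{thm:alg}, and the correct power remains open.
\item \textbf{Running Time.} Our algorithm keeps $\Theta(n)$ weights per bucket in each learner. Can the same accuracy be achieved in nearly linear total time, given a suitably compact output format?
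\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:queries}}\label{app:queries}

\begin{proof}
Draw the queries independently and uniformly. Fix $y\ne0$ and put $s=\|y\|_1$. For one query $a$ we have $2\langle a,y\rangle=\sum_iy_i+S$, where $S$ is a sum of $s$ independent uniform signs. Since $\E S^2=s$ and $\E S^4\le3s^2$, the Paley--Zygmund inequality gives $\Pr[S^2\ge s/4]\ge3/16$. By the symmetry of $S$, it follows that $|\langle a,y\rangle|\ge\sqrt s/4$ with probability at least $3/32$. By a Chernoff bound, this holds for at least $3Q/64$ of the queries, except with probability $e^{-3Q/256}<3^{-k}$. A union bound over $y$ finishes the proof, as $3/256>1/100$.
\end{proof}

\section{Lower Bound for a Single Release of Known Size}\label{app:exact}

Manurangsi~\cite[Section~6]{Man21} asks whether the bound $\Omega(\sqrt n/e^\eps)$ holds when an algorithm on $\cI_{\le n}$ only has to be accurate on $\cI_n$. Here two partitions are neighbors if their $\ell_1$ distance is one. The paired encoding of Suresh~\cite{Sur19} gives $\Omega(\sqrt n/e^{2\eps})$. We keep that encoding, but compare its two alternatives with their common neighbor of size $n-1$.

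\begin{theorem}
Let $n\ge4$, $\eps>0$ and $\delta<1/2$. For every $(\eps,\delta)$-DP algorithm $\cA$ on $\cI_{\le n}$, there is $\bp\in\cI_n$ with $\E\|\cA(\bp)-\bp\|_1\ge\frac12\lfloor\sqrt n/2\rfloor(1-2\delta)e^{-\eps}$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\sqrt n/2\rfloor$. Put $q_1=n-2k^2\ge2k$ and $q_i=2k+1-i$ for $2\le i\le2k+1$. These entries are strictly decreasing and sum to $n-k$. For uniform $z\in\{0,1\}^k$, obtain $\bp^z\in\cI_n$ as follows: for each $s\in[k]$, add one to entry $2s$ if $z_s=1$, and to entry $2s+1$ otherwise.

Fix $s$ and the other bits. Let $\bp^1,\bp^0$ be the two resulting partitions, and let $\bp^*\in\cI_{n-1}$ be the partition in which neither entry is raised. It is a neighbor of both. Let $S$ be the set of outputs whose entry $2s$ exceeds $q_{2s}$. Then
\[
\Pr[\cA(\bp^1)\notin S]+\Pr[\cA(\bp^0)\in S]\ge e^{-\eps}\big(\Pr[\cA(\bp^*)\notin S]+\Pr[\cA(\bp^*)\in S]-2\delta\big)=e^{-\eps}(1-2\delta).
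\]
So entry $2s$ of the output is wrong with probability at least $e^{-\eps}(1-2\delta)/2$. Summing over $s$ proves the theorem.
\end{proof}

\end{document}
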